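# A Sharp Accuracy Threshold for Global Optimization of Perturbed Strongly Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of an $L$-smooth potential on $\mathbb R^d$ that is the sum of a $\mu$-strongly convex function and a perturbation of oscillation at most $\Delta$, where $\kappa=L/\mu>3$. On this class, the guarantees of sampling-based optimizers contain an exponential factor coming from the Holley–Stroock lemma. We determine when an exponential cost is unavoidable. For every accuracy $\varepsilon$ above $\varepsilon_c=\frac{\kappa+1}{2}\Delta$, gradient descent succeeds in a dimension-free number of steps. For every fixed accuracy below $\varepsilon_c$, every randomized algorithm needs exponentially many queries in $d$ in the worst case, even with access to all derivatives. For $2\Delta\le\varepsilon<\varepsilon_c$, the query complexity is $\exp\big(\Theta(d\Delta(1/\varepsilon-1/\varepsilon_c))\big)$ up to a factor polynomial in $\kappa d$, with universal constants in the exponent. The upper bound is attained by a single Metropolis chain at a fixed temperature.

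## 1 Introduction

Sampling from a Gibbs measure gives global guarantees in nonconvex optimization. These guarantees are expressed through a functional inequality whose constant may be exponentially small. One would like to know whether the resulting cost belongs to the analysis, to the sampler, or to the problem.

We consider the following task: given a smooth potential $U\colon\mathbb R^d\to\mathbb R$ with minimal value $U^*$, find an *$\varepsilon$-minimizer*, that is, a point $x$ with
$$U(x)-U^*\le\varepsilon .$$

Cortild et al. (2025) return the best of $N$ approximate samples from $\boldsymbol\mu^a\propto e^{-aU}$, each produced by $K$ steps of a high-resolution Langevin algorithm. Their bound on $K$ scales as $\rho_a^{-2}$, where $\rho_a$ is the log-Sobolev constant of $\boldsymbol\mu^a$. They verify their log-Sobolev assumption on the potentials
$$U=V+F,\qquad V\ \ \mu\text{-strongly convex},\qquad \operatorname{Osc}(F)=\sup F-\inf F\le\Delta, \tag{1}$$
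which include their Rastrigin benchmark. Here $\rho_a\ge a\mu e^{-a\Delta}$ (Bakry and Émery, 1985; Holley and Stroock, 1987), and they point out the exponential dependence that this may cause. They leave open the choice of the parameters, of the pair $(N,K)$ and of a cooling scheme. Later work has refined the guarantees for Langevin optimizers (Naldi et al., 2026) and studied restarts (Kontoyiannis and Meyn, 2026). We bound what any such refinement can achieve on the class (1).

The closest earlier results concern approximately convex optimization, where the perturbation may be discontinuous and only function values are observed. Belloni et al. (2015) give a polynomial annealing algorithm for $\Delta\lesssim\varepsilon/d$. Their mixing bound contains a factor $e^{6a\Delta}$, so an upper bound with an exponent of order $d\Delta/\varepsilon$ is essentially known. Following Singer and Vondrák (2015), Risteski and Li (2016) rule out polynomial algorithms for normalized Lipschitz problems when $\Delta$ exceeds $\max(\varepsilon/d,\varepsilon^2/\sqrt d)$ by a polylogarithmic factor. For recent bounds on admissible errors in the values of smooth objectives, see Loginov et al. (2026).

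In our setting the perturbed function itself is smooth and its derivatives are observed. This changes the problem: a routine estimate shows that gradient descent reaches accuracy $O(\kappa\Delta)$ in any dimension. Exponential lower bounds for smooth potentials are classically obtained by hiding a narrow well (see Ma et al., 2019). Taking such a well as the perturbation only reaches accuracies $\varepsilon\le\Delta$. To the best of our knowledge, no matching bounds were known between $\Delta$ and $\kappa\Delta$.

### 1.1 Contribution

Let $U$ be $L$-smooth and of the form (1), with $\kappa=L/\mu>3$, and set $\varepsilon_c=\frac{\kappa+1}2\Delta$.

1. We show that $\varepsilon_c$ is the exact boundary between dimension-free and exponential query complexity. The hard potentials satisfy all the assumptions of Cortild et al. (2025).
2. For $2\Delta\le\varepsilon<\varepsilon_c$, we show that the exponent is of order $d\,\big(\frac\Delta\varepsilon-\frac2{\kappa+1}\big)$, uniformly up to the threshold.
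3. In the same range, as $\varepsilon/\varepsilon_c\to0$, the ratio of our upper and lower exponential rates tends to two. We do not determine the exact rate.

We borrow from Risteski and Li (2016) the idea of hiding a random direction from all queries nearly orthogonal to it. The new difficulty is to do so with no loss in $\mu$, $L$ or $\Delta$. For the upper bound we estimate a hitting time, as in Zhang et al. (2017), using the path method of Diaconis and Stroock (1991).

### 1.2 Structure

Section 2 fixes the setting. Section 3 proves the lower bound. Section 4 presents the matching algorithms and the consequences for optimization through sampling. The proofs of the upper bounds are in Appendix A.

## 2 Notation and Assumptions

Throughout, $d\ge2$, $\Delta>0$ and $\kappa=L/\mu>3$. We write $\mathcal U$ for the class of potentials $U\colon\mathbb R^d\to\mathbb R$ such that:

- $U$ is differentiable and $\nabla U$ is $L$-Lipschitz;
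- $V\le U\le V+\Delta$ for some $\mu$-strongly convex function $V$.

The second condition is equivalent to (1). We set
$$\varepsilon_c=\frac{\kappa+1}2\Delta,\qquad \eta=\frac\Delta\varepsilon,\qquad \eta_c=\frac{\Delta}{\varepsilon_c}=\frac2{\kappa+1}.$$

We call $U\in\mathcal U$ **regular** if it is $C^\infty$, has a Lipschitz Hessian, and has a unique global minimizer, at which the Hessian is positive definite. Regular potentials satisfy the standing, log-Sobolev and technical assumptions of Cortild et al. (2025).

A **query** at $x$ reveals the germ of $U$ at $x$, and hence all its derivatives there. Algorithms may be randomized and adaptive. They know $\mu,L,\Delta,\varepsilon$, but not $V$.

The **query complexity** $Q(\varepsilon)$ is the least number of queries with which an algorithm returns an $\varepsilon$-minimizer with probability at least $1/2$, for every $U\in\mathcal U$ with $U(0)-U^*\le2\varepsilon_c$. By Theorem 4.1, gradient descent reaches this starting accuracy in a number of steps logarithmic in the initial gap.

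We call $f$ **$c$-semiconcave** if $f-\frac c2\|\cdot\|^2$ is concave. Finite-valued infima of $c$-semiconcave functions are $c$-semiconcave. If $f$ and $-f$ are both $L$-semiconcave, then $\nabla f$ exists and is $L$-Lipschitz. We recall two further standard facts.

**Lemma 2.1.** *If $f$ is $c$-semiconcave and has an affine minorant, then its convex envelope $\operatorname{conv}f$ is $c$-semiconcave.*

*Proof.* We have $\operatorname{conv}f(x)=\inf\sum_it_if(x+w_i)$, the infimum being over finite convex combinations with $\sum_it_iw_i=0$. Each sum is $c$-semiconcave in $x$. ∎

For a unit vector $v$ and $\theta\in(0,1)$, let
$$\mathcal C_\theta(v)=\{x:\ |\langle x,v\rangle|\le\theta\|x\|\}.$$

**Lemma 2.2.** *If $v$ is uniform on the sphere, then $\Pr(x\notin\mathcal C_\theta(v))\le(1-\theta^2)^{(d-1)/2}$ for every $x$.*

*Proof.* The variable $1-v_1^2$ has density proportional to $s^{p-1}(1-s)^{-1/2}$, with $p=(d-1)/2$. For $c=1-\theta^2$,
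$$\int_0^cs^{p-1}(1-s)^{-1/2}ds=c^p\int_0^1s^{p-1}(1-cs)^{-1/2}ds\le c^p\int_0^1s^{p-1}(1-s)^{-1/2}ds.\qquad∎$$

## 3 Lower Bound

We build potentials that coincide with a centered quadratic on $\mathcal C_\theta(v)$, but whose minimum lies more than $\varepsilon$ below that of the quadratic. The depth $\varepsilon$ may be far larger than $\Delta$, so most of it must come from the convex part $V$. The perturbation only conceals the slope of $V$.

**Theorem 3.1.** *Let $2\Delta\le\varepsilon<\varepsilon_c$, and set $\theta_*=\max(\theta_1,\theta_2)$, where*
$$\theta_1=\sqrt\eta-\sqrt{\eta_c},\qquad \theta_2=\sqrt{\frac{\eta_c}{12\eta}(\eta-\eta_c)}.$$
*Suppose that an algorithm makes at most $Q$ queries and returns an $\varepsilon$-minimizer with probability at least $1-\delta$, for every regular $U\in\mathcal U$ with a local minimum at the origin. Then*
$$Q+1\ \ge\ (1-\delta)(1-\theta_*^2)^{-(d-1)/2}\ \ge\ (1-\delta)\exp\Big(\frac{(d-1)(\eta-\eta_c)}{32}\Big).$$

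**Remark 3.2.** For $\varepsilon<2\Delta$, the bound at $2\Delta$ still applies. The complexity is therefore exponential in $d$ for every fixed $\varepsilon<\varepsilon_c$.

### 3.1 An Extension Lemma

Fix $k\in(\mu,L)$ and define
$$g(x)=\frac k2\|x\|^2,\qquad \sigma=\frac{2k}{L+k}\in(\eta_c,1),\qquad \lambda=\frac{\sigma-\eta_c}{1-\eta_c}\in(0,\sigma).$$
A dilation of $\mathbb R^d$ multiplies $\mu,k,L$ by a common factor and preserves $\Delta,\varepsilon,\sigma,\lambda$ and the cones $\mathcal C_\theta(v)$. We may thus assume that $L^2-k^2=4L$.

**Lemma 3.3.** *Let $A\subset\mathbb R^d$ be nonempty and closed, let $z\in\mathbb R^d$, and set $M=\varepsilon+\sigma\|z\|^2$. Suppose that for every $y\in A$:*

1. *$\|y-z\|^2\ge M$;*
2. *there is a point $\hat y$ with*
$$\frac\lambda{1-\lambda}\|y-\hat y\|^2-\Delta\le\min\big\{\lambda\operatorname{dist}(\hat y,A)^2,\ \lambda\|\hat y-z\|^2-M\big\}.$$

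*Then there is $U\in\mathcal U$ with $U=g$ on $A$ and $U^*\le-\varepsilon$.*

The last step of the proof is a form of Ilmanen's insertion lemma (see Bernard, 2010), obtained through the envelope formula of Azagra et al. (2018).

*Proof.* Put $\alpha=\frac{L-k}2$, $\beta=\frac{L+k}2$ and $\gamma=\frac{k-\mu}2$. The normalization gives
$$\frac{\alpha\beta}{\alpha+\beta}=1,\qquad\frac{\alpha\gamma}{\alpha+\gamma}=\lambda,\qquad\frac{\beta\gamma}{\beta-\gamma}=\frac\lambda{1-\lambda},\qquad\frac{\alpha k/2}{\alpha+k/2}=\sigma .$$
We use these together with the identity
$$\min_x\big(p\|x-y\|^2+q\|x-y'\|^2\big)=\frac{pq}{p+q}\|y-y'\|^2,\qquad p,q\in\mathbb R,\quad p+q>0. \tag{2}$$

Define
$$G(x)=g(x)+\min\big\{\alpha\operatorname{dist}(x,A)^2,\ \alpha\|x-z\|^2-M\big\},\qquad V=\operatorname{conv}\big(G-\tfrac\mu2\|\cdot\|^2\big)+\tfrac\mu2\|\cdot\|^2 .$$
The function $G\ge g-M$ is an infimum of quadratics with Hessian $LI$, so it is $L$-semiconcave. Hence $V$ is $\mu$-strongly convex, satisfies $V\le G$, and is $L$-semiconcave by Lemma 2.1.

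Fix $y\in A$ and consider the quadratic
$$q_y(x)=g(x)-\gamma\|x-\hat y\|^2+\frac\lambda{1-\lambda}\|y-\hat y\|^2-\Delta .$$
By (2) and Condition 2, $q_y\le G$. Since $q_y$ has Hessian $\mu I$, it follows that $q_y\le V$. Applying (2) with coefficients $\beta$ and $-\gamma$ gives
$$g(x)-\beta\|x-y\|^2\le q_y(x)+\Delta\le V(x)+\Delta .$$
By (2) and Condition 1, we also have $g(x)-\beta\|x-y\|^2\le G(x)$. Taking the supremum over $y\in A$ yields
$$G_-:=\max\{V,\ g-\beta\operatorname{dist}(\cdot,A)^2\}\ \le\ G_+:=\min\{G,\ V+\Delta\}.$$

The function $G_-+\frac L2\|\cdot\|^2$ is convex, and $G_+$ is $L$-semiconcave. Set
$$U=\operatorname{conv}\big(G_++\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2 .$$
Then $G_-\le U\le G_+$, so $V\le U\le V+\Delta$ and $U=g$ on $A$. By construction and Lemma 2.1, both $-U$ and $U$ are $L$-semiconcave. Thus $U\in\mathcal U$. Finally, (2) gives $U^*\le\min G\le\sigma\|z\|^2-M=-\varepsilon$. ∎

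### 3.2 Two Constructions

**Proposition 3.4.** *Let $2\Delta\le\varepsilon<\varepsilon_c$ and $0<\theta<\theta_*$, and let $v$ be a unit vector. There are $k\in(\mu,L)$, $r_0>0$ and $U\in\mathcal U$ such that $U^*\le-\varepsilon$, and $U=g$ at all points within distance $r_0$ of $\mathcal C_\theta(v)$.*

*Proof.* **Case $\theta<\theta_1$.** We modify $g$ inside one ball. Choose $k$ so that $\sigma=\sqrt{\eta_c/\eta}$, whence $\theta_1^2=\eta(1-\sigma)^2$. Set
$$p=\eta(1-\lambda),\qquad R=\sqrt{\frac{\varepsilon}{\lambda p}},\qquad r=(1-p)R,\qquad z=\frac{r\,v}{\sqrt{1-\theta_1^2}},$$
and let $A=\{y:\|y-z\|\ge r\}$.

Since $\sigma-\lambda=\eta_c(1-\lambda)$ and $\lambda\le\sigma$,
$$\lambda-\sigma(1-p)=(1-\lambda)\,\eta\sigma(1-\sigma)\ge\lambda\theta_1^2 .$$
Therefore
$$M=\lambda pR^2+\frac{\sigma(1-p)^2}{1-\theta_1^2}R^2\le\lambda pR^2+\lambda(1-p)R^2=\lambda R^2 .$$
As $\eta\le1/2$, we have $(1-p)^2\ge1-2p\ge\lambda$. Hence $r^2\ge M$, which is Condition 1.

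For Condition 2, let $\hat y$ be the point nearest to $y$ with $\|\hat y-z\|\ge R$. The right-hand side of the condition is then nonnegative. The left-hand side is nonpositive, because $\|y-\hat y\|\le pR$ and $\frac\lambda{1-\lambda}p^2R^2=\Delta$.

Every $y\in\mathcal C_\theta(v)$ satisfies $\|y-z\|^2\ge(1-\theta^2)\|z\|^2>r^2$. So $A$ contains a uniform neighborhood of the cone, and Lemma 3.3 concludes.

**Case $\theta<\theta_2$.** Near the threshold, it is better to modify $g$ on both sides of the cone. Choose $k=(L+\mu)/2$. With $b=\frac{2\kappa}{\kappa+1}\ge\frac32$, we have
$$\lambda=\frac{2\kappa}{3\kappa+1},\qquad\frac1{1-\lambda}=1+b,\qquad\frac\sigma\lambda=1+\frac1\kappa .$$
The map $U\mapsto c^2U(\cdot/c)$ preserves $\mu$, $L$ and $g$, and multiplies $\Delta$ and $\varepsilon$ by $c^2$. We may thus assume $\Delta=\lambda b$, so that $\varepsilon_c=\lambda\kappa$. Write $\varepsilon=(1-t)\varepsilon_c$, which gives $\theta_2^2=\frac t{6(\kappa+1)}$. Take
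$$z=\kappa v,\qquad s(y)=\|y\|+\frac{\theta_2}3,\qquad A=\{y:\ |\langle y,v\rangle|\le\theta_2\,s(y)\}.$$
Then $M=\lambda(\kappa^2+2\kappa-\kappa t)$, and $A$ contains all points within distance $\theta_2^2/6$ of $\mathcal C_\theta(v)$.

Fix $y\in A$ and write $s=s(y)$. We have
$$\|y-z\|^2\ge\|y\|^2-2\kappa\theta_2\|y\|-\tfrac23\kappa\theta_2^2+\kappa^2\ge\kappa^2-\kappa(\kappa+1)\theta_2^2=\kappa^2-\frac{\kappa t}6 .$$
This is at least $M$, because $\lambda(\kappa+2)\le\kappa$ and $\lambda\ge1/6$ for $\kappa\ge3$. Condition 1 holds.

For Condition 2, take
$$\hat y=y-jv,\qquad j=\max\Big\{0,\ 1-\frac{\theta_2^2+4\theta_2s}3\Big\}\in[0,1].$$
After division by $\lambda$, the condition reads
$$j^2-b(1-j^2)\le\min\big\{\operatorname{dist}(\hat y,A)^2,\ \|\hat y-z\|^2-M/\lambda\big\}. \tag{3}$$

Let $y'\in A$ and $w=\|y-y'\|$. Then $\langle y-y',v\rangle\le\theta_2(2s+w)$, so
$$\|\hat y-y'\|^2\ge w^2+j^2-2j\theta_2(2s+w)\ge j^2-j(\theta_2^2+4\theta_2s)=j^2-3j(1-j).$$
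Since $3j\le b(1+j)$, this proves (3) for the first term of the minimum.

For the second term, we use $\|y\|^2\ge s^2-\frac23\theta_2s$ and $1-j\le(\theta_2^2+4\theta_2s)/3$:
$$\begin{aligned}
\|\hat y-z\|^2-\frac M\lambda&\ge\|y\|^2-2(\kappa+1)\theta_2s+j^2-2\kappa(1-j)+\kappa t\\
&\ge j^2+\kappa t+s^2-\frac{14\kappa+8}3\theta_2s-\frac{2\kappa}3\theta_2^2\\
&\ge j^2+\kappa t-\frac{49\kappa^2+62\kappa+16}9\,\theta_2^2 .
\end{aligned}$$
For $\kappa\ge3$ the last fraction is at most $6\kappa(\kappa+1)$, so the expression is at least $j^2$. This proves (3), and Lemma 3.3 concludes. ∎

### 3.3 Proof of Theorem 3.1

Fix $0<\theta<\theta_*$. As $\theta_*$ is continuous in $\varepsilon$, we may apply Proposition 3.4 with a slightly larger value of $\varepsilon$. This gives $U_0\in\mathcal U$, equal to $g$ on a uniform neighborhood of $\mathcal C_\theta(v)$, with $\min U_0<-\varepsilon$.

We make it regular in three steps. Each preserves the strict inequality and the agreement with $g$ near the cone.

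1. Convolve $U_0$ with an even smooth density $\varphi$ of sufficiently small support, and subtract the constant $g*\varphi-g$. The result $U_1$ belongs to $\mathcal U$, is $C^\infty$, and has bounded third derivatives.
2. Set $U_2=(1-\zeta)U_1+\zeta g$ for a small $\zeta>0$. It satisfies the conditions defining $\mathcal U$ with the same $\mu$ and with the smaller constants $L-\zeta(L-k)$ and $(1-\zeta)\Delta$.
3. Subtract a small multiple of a smooth nonnegative bump, compactly supported in $\{U_2<0\}$, with a unique and nondegenerate maximum at a global minimizer of $U_2$.

The resulting potential $U\in\mathcal U$ is regular and has a local minimum at the origin.

Now rotate $U$ uniformly at random, so that $v$ is uniform on the sphere. Fix the random seed of the algorithm and run it on $g$. Its queries and its output form at most $Q+1$ points, which do not depend on $v$. If they all lie in $\mathcal C_\theta(v)$, then the run on $U$ is identical, and the output $x$ satisfies $U(x)=g(x)\ge0>U^*+\varepsilon$. Lemma 2.2 and a union bound give
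$$1-\delta\le(Q+1)(1-\theta^2)^{(d-1)/2}.$$
Letting $\theta\uparrow\theta_*$ proves the first inequality.

For the second, put $\omega=\sqrt{\eta_c/\eta}$. Then
$$\theta_1^2=\frac{1-\omega}{1+\omega}(\eta-\eta_c),\qquad\theta_2^2=\frac{\omega^2}{12}(\eta-\eta_c).$$
Using $\theta_1$ if $\omega\le7/8$ and $\theta_2$ otherwise, we obtain $\theta_*^2\ge(\eta-\eta_c)/16$. ∎

## 4 Upper Bounds

### 4.1 Above the Threshold

No noise is needed above $\varepsilon_c$. The following result is proved in Appendix A.1.

**Theorem 4.1.** *Let $U\in\mathcal U$ and let $x^*$ be a global minimizer. For all $x$,*
$$\langle\nabla U(x),x-x^*\rangle\ge U(x)-U^*-\varepsilon_c . \tag{4}$$
*In particular, every critical point is an $\varepsilon_c$-minimizer. For $\varepsilon>\varepsilon_c$, the $K$-th iterate of gradient descent from $x_0$ with step-size $1/L$ is an $\varepsilon$-minimizer whenever*
$$K\ge\frac{16\kappa\varepsilon}{\varepsilon-\varepsilon_c}\log\frac{U(x_0)-U^*}{\varepsilon-\varepsilon_c}.$$

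### 4.2 Below the Threshold

The factor $e^{a\Delta}$ does not involve $\kappa$, so it cannot detect the threshold. We instead follow the Gibbs measure along rays towards $x^*$, and stop at the first $\varepsilon$-minimizer. This bounds the hitting time of the following chain.

> **Algorithm 1: Fixed-Temperature Search**
>
> **Require:** a point $x_0$, an inverse temperature $a$ and a number of iterations $K$.
>
> 1. Set $D=4\sqrt{\varepsilon_c/\mu}$, $\mathcal B=B(x_0,2D)$ and $h=1/(3aLD)$. Draw $X_0$ uniformly in $\mathcal B$.
> 2. For $i=0,\dots,K-1$, draw $Y$ uniformly in $B(X_i,h)$. If $Y\in\mathcal B$, set $X_{i+1}=Y$ with probability $\frac12\min\{1,e^{-a(U(Y)-U(X_i))}\}$. In all other cases set $X_{i+1}=X_i$.
> 3. Return the iterate with the smallest value of $U$.

**Theorem 4.2.** *Let $U\in\mathcal U$, $U(x_0)-U^*\le2\varepsilon_c$, $\Delta<\varepsilon\le\varepsilon_c$ and $\delta\in(0,1)$. Set $a=d/T$, where either*

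- *(a) $T=\varepsilon$ and $H=(1-\eta)^{-d}$; or*
- *(b) $\varepsilon\ge\frac89\varepsilon_c$, $\ T=\varepsilon_c-\varepsilon+\frac{\varepsilon_c}{18d}$ and $H=e^{20d(\eta-\eta_c)+1}$.*

*There is a universal constant $C$ such that Algorithm 1 returns an $\varepsilon$-minimizer with probability at least $1-\delta$ whenever $K\ge C(\kappa d)^8H\log(2/\delta)$.*

The proof is in Appendix A.2. We have not optimized the polynomial factor. Combining the two sides gives the query complexity.

**Corollary 4.3.** *There is a universal constant $C$ such that, for $\kappa>3$, $d\ge2$ and $2\Delta\le\varepsilon<\varepsilon_c$,*
$$\tfrac12e^{(d-1)(\eta-\eta_c)/32}\ \le\ Q(\varepsilon)+1\ \le\ C(\kappa d)^8e^{20d(\eta-\eta_c)}$$
*and*
$$\tfrac12\big(1-(\sqrt\eta-\sqrt{\eta_c})^2\big)^{-(d-1)/2}\ \le\ Q(\varepsilon)+1\ \le\ C(\kappa d)^8(1-\eta)^{-d}.$$

*Proof.* By (4), the potentials in Theorem 3.1 satisfy $U(0)-U^*\le\varepsilon_c$, so that theorem gives both lower bounds. The second upper bound is Theorem 4.2(a). The first is Theorem 4.2(b) if $\varepsilon\ge\frac89\varepsilon_c$. Otherwise it follows from (a), since $-\log(1-\eta)\le2\eta\le18(\eta-\eta_c)$. ∎

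**Remark 4.4.** Suppose that $\kappa$ is at most polynomial in $d$ and $\varepsilon\ge2\Delta$. Then polynomially many queries suffice if and only if
$$\frac\Delta\varepsilon\le\frac2{\kappa+1}+O\Big(\frac{\log d}d\Big).$$

**Remark 4.5.** The method of Cortild et al. (2025) makes $N(K+1)$ queries. Theorem 3.1 bounds this number for every choice of parameters, every pair $(N,K)$ and every cooling scheme, adaptive or not. As $d\to\infty$ and $\varepsilon/\varepsilon_c\to0$ with $\varepsilon\ge2\Delta$, the lower bound is at least $(1-\delta)e^{(1/2-o(1))a\Delta}$, where $a=d/\varepsilon$. Essentially the square root of the Holley–Stroock factor at this temperature is therefore unavoidable.

**Remark 4.6.** Away from the threshold, the exponent in the sampling bound of Cortild et al. (2025) has the right order, provided $a$ is chosen of order $d/\varepsilon$. Normalize $x^*=0$ and $U^*=0$, and let $Z(a)=\int e^{-aU}$. Inequality (5) below gives $U(y/2)\le\Delta+U(y)/2$, so $Z(a)\ge2^{-d}e^{-a\Delta}Z(a/2)$. By Markov's inequality,
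$$\boldsymbol\mu^a(U>\varepsilon)\le e^{-a\varepsilon/2}\frac{Z(a/2)}{Z(a)}\le2^de^{-a(\varepsilon/2-\Delta)}.$$
For $\varepsilon\ge4\Delta$ and $a=4d/\varepsilon$, this is at most $(2/e)^d$, while $\rho_a^{-2}\le(a\mu)^{-2}e^{8d\eta}$. If also $\varepsilon\le\varepsilon_c/2$, then $\eta\le2(\eta-\eta_c)$, and no algorithm improves this exponent by more than a universal factor.

## 5 Conclusions

For smooth bounded perturbations of strongly convex potentials with $\kappa>3$, the worst-case cost of global optimization changes at the accuracy $\frac{\kappa+1}2\Delta$. For fixed $\kappa$ and growing dimension, no method with subexponentially many queries improves on this accuracy by a fixed fraction, whether it uses noise, momentum, restarts or annealing. Between $2\Delta$ and the threshold, one chain at one temperature achieves the optimal exponent up to a universal factor. These are worst-case statements, and they leave room for much faster convergence on structured potentials such as the Rastrigin function.

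### 5.1 Open Questions

1. What is the exact exponential rate of $Q(\varepsilon)$? A factor of two remains far below the threshold, and a larger constant near it.
2. Where is the threshold for $\kappa\le3$? Our constructions do not cover this range.
3. Does the high-resolution Langevin algorithm, when it keeps its best iterate, attain the exponents of Theorem 4.2?

## A Deferred Proofs

We translate so that $x^*=0$ and $U^*=0$. Since $V(0)\le0$, strong convexity gives, for $t\in[0,1]$,
$$U(ty)\le\Delta+tU(y)-\frac\mu2t(1-t)\|y\|^2 . \tag{5}$$
Taking $t=1/2$ and using $2\Delta\le\varepsilon_c$, we obtain
$$\mu\|y\|^2\le8\Delta+4U(y)\le4\varepsilon_c+4U(y). \tag{6}$$
Below, $u(r)=U(rw)$ is the restriction of $U$ to the ray in an arbitrary unit direction $w$.

**Lemma A.1.** *For $0<r_1\le r_2$,*
$$\frac{(\kappa+1)(u(r_1)-\Delta)-r_1u'(r_1)}{r_1}\le\frac{(\kappa-1)u(r_2)+r_2u'(r_2)}{r_2}. \tag{7}$$

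*Proof.* Let $s_1=\frac{\kappa r_1}{\kappa+1}$ and $s_2=\frac{\kappa r_2}{\kappa-1}$. Inequality (5) with $t=s_1/s_2$ gives
$$\frac{u(s_1)-\Delta}{s_1}-\frac\mu2s_1\le\frac{u(s_2)}{s_2}-\frac\mu2s_2 .$$
By smoothness,
$$u(s_1)\ge u(r_1)-\frac{r_1u'(r_1)}{\kappa+1}-\frac{Lr_1^2}{2(\kappa+1)^2},\qquad u(s_2)\le u(r_2)+\frac{r_2u'(r_2)}{\kappa-1}+\frac{Lr_2^2}{2(\kappa-1)^2}.$$
Substitute these bounds and multiply by $\kappa$. The result is (7) with the additional terms $-Lr_1/2$ on the left and $-Lr_2/2$ on the right. They may be dropped because $r_1\le r_2$. ∎

### A.1 Proof of Theorem 4.1

Inequality (7) with $r_1=r_2$ is (4). Suppose that $U(x)>\varepsilon>\varepsilon_c$. Then (6) gives $\mu\|x\|^2\le8U(x)$, and (4) gives
$$\|\nabla U(x)\|^2\ge\frac{\mu(U(x)-\varepsilon_c)^2}{8U(x)}\ge\frac{\mu(\varepsilon-\varepsilon_c)}{8\varepsilon}\,(U(x)-\varepsilon_c).$$
A gradient step decreases $U$ by at least $\|\nabla U(x)\|^2/(2L)$. Hence, while $U>\varepsilon$, each step multiplies $U-\varepsilon_c$ by at most $1-\frac{\varepsilon-\varepsilon_c}{16\kappa\varepsilon}$. Since $U$ never increases, the claim follows. ∎

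### A.2 Proof of Theorem 4.2

For $0<r_1\le r_2$, write $u_i=u(r_i)$ and
$$I(r_1,r_2)=\log\frac{r_2}{r_1}-\frac{u_2-u_1}T .$$
Thus $e^{dI}$ is the ratio of the values of $r^de^{-au(r)}$ at $r_2$ and at $r_1$.

**Lemma A.2.**

- *(a) If $T=\varepsilon>\Delta$ and $u_1,u_2\ge\varepsilon$, then $I\le-\log(1-\eta)$.*
- *(b) If $0<T\le\varepsilon_c/6$ and $u\ge\varepsilon_c-T$ on $[r_1,r_2]$, then $I\le20\eta_cT/\varepsilon_c$.*

*Proof.* (a) By (5), $1\le r_2/r_1\le u_2/(u_1-\Delta)$. Let $\phi(s)=\log s-s/\varepsilon$, which increases up to $\varepsilon$ and decreases afterwards. Then
$$I\le\phi(u_2)-\phi(u_1-\Delta)+\eta .$$
If $u_1-\Delta\ge\varepsilon$, this is at most $\eta\le-\log(1-\eta)$. Otherwise it is at most $\phi(\varepsilon)-\phi(\varepsilon-\Delta)+\eta=-\log(1-\eta)$.

(b) Replace $[r_1,r_2]$ by a subinterval that maximizes $I$. We may assume $I>0$, so that $\ell=\log(r_2/r_1)>0$ and $u_2\le u_1+T\ell$. Moving either endpoint inwards cannot increase $I$, whence $r_iu'(r_i)\le T$ for $i=1,2$.

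Since $u_1\ge\varepsilon_c-T\ge5T$,
$$(\kappa+1)(u_1-\Delta)-T=(\kappa-1)u_1+2(u_1-\varepsilon_c)-T\ge(\kappa-1)u_1-3T>0 .$$
Inequality (7) and $e^\ell\ge1+\ell$ now give
$$(1+\ell)\big[(\kappa-1)u_1-3T\big]\le(\kappa-1)(u_1+T\ell)+T,$$
that is, $\ell\,[(\kappa-1)(u_1-T)-3T]\le4T$. The last bracket is at least $\frac{4\kappa-7}6\varepsilon_c\ge\frac5{24}(\kappa+1)\varepsilon_c$. Therefore $\ell\le10\eta_cT/\varepsilon_c$.

Finally, (4) gives $ru'(r)\ge-T$ on the interval. Hence $u_1-u_2\le T\ell$ and $I\le2\ell$. ∎

We now prove the theorem.

**Step 1: Parameters.** By (6), $\|x_0\|\le D$. On $\mathcal B$ we thus have $\|x\|\le3D$ and $\|\nabla U\|\le3LD$, so $aU$ is $(1/h)$-Lipschitz there. Set
$$m=aLD^2=16\kappa a\varepsilon_c,\qquad\tau=\frac1{9m(d+1)},\qquad n=\Big\lceil\frac{\log(9\kappa)}\tau\Big\rceil .$$
In both cases of the theorem, $48d\le m\le288(\kappa d)^2$. Moreover, $h=D/(3m)$ and $0\le aU\le9m/2$ on $\mathcal B$.

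Let $Sx=(1-\tau)x$. For $x\in\mathcal B$,
$$\|Sx-x_0\|\le(2-\tau)D,\qquad\|x-Sx\|\le\frac h{d+1},\qquad U(S^nx)\le\frac L2\Big(\frac D{3\kappa}\Big)^2\le\Delta<\varepsilon . \tag{8}$$

Let $\pi$ be the probability measure proportional to $e^{-aU}$ on $\mathcal B$. The kernel $P$ of Algorithm 1 is lazy and $\pi$-reversible. Write $\mathcal E(f)=\langle f,f-Pf\rangle_\pi$ and $\Omega=\{x\in\mathcal B:U(x)>\varepsilon\}$. Fix $f\in L^2(\pi)$ vanishing outside $\Omega$.

**Step 2: Radial paths.** Let $\Omega_i$ be the set of $x$ such that $x,Sx,\dots,S^ix\in\Omega$. We claim that
$$(1-\tau)^{-id}e^{-aU(x)}\le He^{-aU(S^ix)}\qquad\text{for }x\in\Omega_i. \tag{9}$$
In case (a), this is Lemma A.2(a).

In case (b), we have $T\le\varepsilon_c/6$. By (8), $U$ varies by at most $\frac T{d(d+1)}\le\frac{\varepsilon_c}{18d}$ between consecutive points of the path. So $U\ge\varepsilon_c-T$ on the whole segment from $S^ix$ to $x$. Since $\eta_c(\varepsilon_c-\varepsilon)/\varepsilon_c\le\eta-\eta_c$, Lemma A.2(b) gives $dI\le20d(\eta-\eta_c)+1$, which is (9).

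Inequality (9) says that the image of $\pi|_{\Omega_i}$ under $S^i$ is at most $H\pi$. By (8), every path leaves $\Omega$ within $n$ steps, so
$$f(x)=\sum_{i=0}^{n-1}\mathbf 1_{\Omega_i}(x)\big(f(S^ix)-f(S^{i+1}x)\big).$$
The Cauchy–Schwarz inequality then yields
$$\int f^2d\pi\le n^2H\int(f-f\circ S)^2d\pi . \tag{10}$$

**Step 3: Comparison with the chain.** For $x\in\mathcal B$, consider the half-ball
$$\Big\{Sx+y:\ \|y\|\le\frac{hd}{d+1},\ \ \langle y,Sx-x_0\rangle\le0\Big\}.$$
It lies in $B(x,h)\cap B(Sx,h)$ by (8). It also lies in $\mathcal B$, because $h^2\le3\tau D^2$ and hence $(2-\tau)^2D^2+h^2\le4D^2$. Its volume is at least $|B(0,h)|/(2e)$. Define
$$\Gamma(x)=\frac1{|B(0,h)|}\int_{B(x,h)\cap\mathcal B}(f(x)-f(y))^2dy .$$
Averaging over an intermediate point in the half-ball gives
$$(f(x)-f(Sx))^2\le4e\big(\Gamma(x)+\Gamma(Sx)\big).$$

The image of $\pi$ under $S$ is at most $e(1-\tau)^{-d}\pi\le e^2\pi$. Each proposal in $\mathcal B$ is accepted with probability at least $1/(2e)$, so $\int\Gamma\,d\pi\le4e\,\mathcal E(f)$. Combining these bounds with (10),
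$$\int f^2d\pi\le16e^2(1+e^2)\,n^2H\,\mathcal E(f)\le10^3n^2H\,\mathcal E(f). \tag{11}$$

**Step 4: Hitting time.** The operator $P_\Omega=\mathbf 1_\Omega P\mathbf 1_\Omega$ is self-adjoint on $L^2(\pi)$, and it is positive semidefinite because $P$ is lazy. By (11), its norm is at most $1-(10^3n^2H)^{-1}$. The law of $X_0$ has density at most $e^{9m/2}$ with respect to $\pi$. Therefore
$$\Pr(X_0,\dots,X_K\in\Omega)\le e^{9m/2}\langle\mathbf 1_\Omega,P_\Omega^K\mathbf 1_\Omega\rangle_\pi\le\exp\Big(\frac{9m}2-\frac K{10^3n^2H}\Big).$$
This is at most $\delta$ once $K\ge10^3n^2H\big(9m/2+\log(1/\delta)\big)$. Since $n^2m=O(m^3d^2\log^2\kappa)=O((\kappa d)^8)$, the theorem follows. ∎
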